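\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ch}{\widehat C_\alpha}
\newcommand{\bs}{\beta^\star}
\newcommand{\lmax}{\lambda_{J\mathrm{max}}}

\title{Beyond Stability: A Short Proof of Mask-Conditional Coverage\\ via the Population Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction (CP) controls coverage on average, but with incomplete covariates one also wants coverage on each missingness pattern. Fan, Park, Vo and Brunel recently proved an approximate guarantee of this kind, conditional on the calibration sample, for regularized quantile regression on tree and mask features. Their proof passes through algorithmic stability, an excess-risk bound and smoothness of the population risk. We give a self-contained proof of about one page that needs none of these. It compares the conformal threshold directly with the population threshold, and its only random quantity is one sum of bounded i.i.d.\ vectors. The resulting bound is also stronger: it is two-sided, and its estimation and regularization errors are of the order of the squares of the original ones. With $n$ calibration points, the optimized rate of these errors improves from $n^{-1/8}$ to $n^{-1/4}$.
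\end{abstract}

\section{Introduction}

Predictions in medicine and other high-stakes fields are often made from incomplete records, and their reliability depends on which entries are absent. Conformal prediction (CP) turns any predictor into a set $\Ch(X)$ with $\PP(Y\in\Ch(X))\ge1-\alpha$. This probability averages over the \emph{mask} $M\in\{0,1\}^d$ of missing coordinates, so particular masks may be undercovered \citep{zaffran2023}. It also averages over the calibration sample $\cC$, although a user has only one such sample \citep{vovk2012}.

\citet{fan2026} address both issues. They run the augmented quantile regression of \citet{gibbs2025} on tree and mask features, with a quadratic penalty of weight $\lambda$. Their main theorem (Theorem~3.7) states that, for $\alpha\le1/2$ and under regularity conditions, with probability at least $1-\delta$ over $\cC$,
\begin{equation}\label{eq:original}
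\PP\bigl(Y\in\Ch(X)\mid M=m,\cC\bigr)\ge 1-\alpha
-C_1\frac{(1+\sqrt\lambda)(\log(2/\delta))^{1/4}}{\sqrt\lambda\,u^{1/4}}
-C_2\sqrt\lambda-(1-\alpha)\Delta_{K,m}.
\end{equation}
Here $u=|\cC|+1$, and $\Delta_{K,m}$ is a representation error defined in Section~\ref{sec:cond}.

Their proof, the only one we know of, introduces an auxiliary fit on $\cC$ alone. Replace-one stability and McDiarmid's inequality bound its generalization gap, and Hoeffding's inequality then bounds its excess risk. Smoothness of the population risk and a feasible-direction argument convert the excess risk into a gradient bound. A second stability estimate finally returns to the fit that defines $\Ch$. This leads to our question: \emph{can coverage be controlled directly, without estimating any risk?} Earlier work and the origin of our tools are discussed in Appendix~\ref{app:related}.

\paragraph{Our contribution.}
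We work at the population minimizer. Its coverage can be read from a first-order condition. Since it is deterministic, the subgradients of the loss there are i.i.d., and their sum controls the conformal fit for all test points at once. This way of locating a regularized estimator is classical for support vector machines \citep[Corollary~5.10]{steinwart2008}. We show that it can replace the whole chain above, with two consequences:

(1) \textbf{A short proof.} We obtain \eqref{eq:original} from a first-order condition, one convexity inequality and one tail bound. There is no auxiliary fit, stability estimate, risk bound or smoothness estimate. Every ingredient, including the tail bound, is proved in Appendix~\ref{app:proofs}.

(2) \textbf{A sharper guarantee.} Passing from a risk to its gradient costs a square root. Without that step, the first two errors in \eqref{eq:original} become $O(\lambda^{-1}\sqrt{\log(2/\delta)/u})$ and $O(\lambda)$, with explicit constants.

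\section{Background}

The covariate $X\in\mathcal X$ has $d$ coordinates, any of which may equal $\mathrm{NA}$. Its mask is $M=\mathsf m(X)$, where $\mathsf m(x)_j=\ind\{x_j=\mathrm{NA}\}$. The missingness mechanism is arbitrary.

A separate training split, on which we condition throughout, supplies a nonconformity score $S(x,y)\in\RR$ and a tree ensemble. We write $\widehat T(x)$ for the vector of leaf values reached by $x$. The calibration sample $\cC$ consists of $n\ge1$ pairs $Z^i=(X^i,S^i)$ with $S^i=S(X^i,Y^i)$. The test pair is $Z=(X,S)$ with $S=S(X,Y)$. These $u=n+1$ pairs are i.i.d.

\section{Methodology}

We recall the procedure of \citet{fan2026}. Score thresholds are linear in the augmented features:
\[
g_\beta(x)=\langle\beta,\psi(x)\rangle,\qquad \psi(x)=[\widehat T(x),\mathsf m(x),1].
\]
The map $\psi$ takes finitely many values, so its Euclidean norm satisfies $\|\psi(x)\|\le B_\psi$ for some constant $B_\psi$. Fix $K>0$ and set $B_K=\{\beta:\|\beta\|\le K\}$ and $\mathcal G_K=\{g_\beta:\beta\in B_K\}$.

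\paragraph{The candidate-augmented fit.}
Let $\ell_\alpha(\theta,s)=\max\{\alpha(\theta-s),(1-\alpha)(s-\theta)\}$ be the pinball loss. Given $\lambda>0$, a penalty matrix $J$ and a candidate pair $z=(x,s)$, define
\begin{gather*}
f(\beta,z)=\ell_\alpha(g_\beta(x),s)+\lambda\|J\beta\|^2,\\
\widehat L_z(\beta)=\frac1u\Bigl(\sum_{i=1}^n f(\beta,Z^i)+f(\beta,z)\Bigr),
\qquad L(\beta)=\EE f(\beta,Z).
\end{gather*}
Let $\widehat\beta_z$ and $\bs$ minimize $\widehat L_z$ and $L$ over $B_K$, respectively. The prediction set is
\begin{equation}\label{eq:set}
\Ch(x)=\bigl\{y:\ S(x,y)\le g_{\widehat\beta_{(x,S(x,y))}}(x)\bigr\}.
\end{equation}

\subsection{\texorpdfstring{$\mathsf{Cond}$: the mask $M=m$ and the sample $\cC$}{Cond: the mask and the sample}}\label{sec:cond}

For a mask with $\pi_m=\PP(M=m)>0$, put $r_m(x)=\ind\{\mathsf m(x)=m\}/\pi_m$. Let $r_K$ be the element of $\mathcal G_K$ closest to $r_m$ in $L^2(\PP_X)$, and let $\Delta_{K,m}=\|r_m-r_K\|_{L^2(\PP_X)}$. We use two assumptions.

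\begin{assumption}\label{as:penalty}
$\EE|S|<\infty$, and the eigenvalues of $J^\top J$ lie in $[\lambda_J,\lmax]$ with $\lambda_J>0$.
\end{assumption}

\begin{assumption}\label{as:anti}
$\|\bs\|<K$, and there are $C_0,t_0>0$ such that $\PP(|S-g_{\bs}(X)|\le t)\le C_0t$ for $0<t\le t_0$.
\end{assumption}

The first makes both objectives finite and strongly convex, so their minimizers are unique. Both follow from the hypotheses of Theorem~3.7 of \citet{fan2026}, which include bounded scores, a full-rank penalty, an interior $\bs$, and anti-concentration at every $\beta\in B_K$. Set $\bar C_0=\max\{C_0,1/t_0\}$. Since $\bar C_0t\ge1$ for $t>t_0$,
\begin{equation}\label{eq:anti}
\PP\bigl(|S-g_{\bs}(X)|\le t\bigr)\le\bar C_0t\qquad\text{for all }t>0.
\end{equation}
The constants in the theorem are
\[
c_\alpha=\max\{\alpha,1-\alpha\},\qquad
C_1=2\sqrt{\bar C_0KB_\psi^3/\lambda_J},\qquad
C_2=K\sqrt{2\lmax}.
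\]

\begin{theorem}\label{thm:main}
Let $\alpha,\delta\in(0,1)$ and $\lambda>0$, and let Assumptions~\ref{as:penalty} and~\ref{as:anti} hold. With probability at least $1-\delta$ over $\cC$, every mask $m$ with $\pi_m>0$ satisfies
\begin{equation}\label{eq:main}
\Bigl|\PP\bigl(Y\in\Ch(X)\mid M=m,\cC\bigr)-(1-\alpha)\Bigr|
\le \frac{C_1^2}{\lambda}\sqrt{\frac{\log(2/\delta)}{u}}+C_2^2\lambda+c_\alpha\Delta_{K,m}.
\end{equation}
If $\alpha\le1/2$, then \eqref{eq:original} holds on the same event with these $C_1$ and $C_2$.
\end{theorem}

This contains Theorem~3.7 of \citet{fan2026} in full. That statement allows $C_1$ and $C_2$ to depend on all the parameters used above, and also on $\alpha$, on a bound $B_\ell$ for the loss, and on the margin $\kappa=K-\|\bs\|$.

\paragraph{Proof sketch.}
The slope of the pinball loss is the coverage indicator minus $1-\alpha$. Stationarity of $\bs$ therefore says that its coverage error, weighted by $r_K$, is $O(\lambda)$. It also says that the subgradients of $f(\cdot,Z^i)$ at $\bs$ are centered, so their average is $O(u^{-1/2})$. The penalty then keeps every $\widehat\beta_z$ within $O(\lambda^{-1}u^{-1/2})$ of $\bs$, and by \eqref{eq:anti} few test scores fall between the two thresholds. The complete proof is in Appendix~\ref{app:proofs}.

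\begin{remark}[The optimized rate]
Suppose the assumptions hold at $\lambda=(\log(2/\delta)/u)^{1/4}$ with constants independent of $u$. The first two terms of \eqref{eq:main} then sum to $(C_1^2+C_2^2)(\log(2/\delta)/u)^{1/4}$. Optimizing \eqref{eq:original} gives only the order $u^{-1/8}$.
\end{remark}

\begin{remark}[The unconstrained fit]
The proof uses the optimality of $\widehat\beta_z$ only through $\widehat L_z(\widehat\beta_z)\le\widehat L_z(\bs)$. Hence Theorem~\ref{thm:main} also holds, with the same $K$ and the same constants, when $\widehat L_z$ is minimized without a norm constraint. This is the version used in the experiments of \citet{fan2026}.
\end{remark}

\section{Conclusion and future work}

Approximate mask-conditional coverage follows from a single comparison between the conformal fit and the population minimizer. The comparison is uniform in the candidate pair, so the dependence of the fit on the test point needs no separate analysis. It would be useful to determine the best possible dependence on $\lambda$ in \eqref{eq:main}.

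\paragraph{Limitations}
We do not claim that the rate $u^{-1/4}$ is optimal. The representation error is unchanged and does not decrease with $u$. Since $\Delta_{K,m}\ge\pi_m^{-1/2}-KB_\psi$, neither \eqref{eq:original} nor \eqref{eq:main} is informative for very rare masks.

\clearpage
\appendix
\begin{center}\LARGE\bfseries Appendix\end{center}

\section{Related Work}\label{app:related}

\paragraph{Coverage conditional on masks and groups.}
\citet{zaffran2023} obtain mask-conditional coverage when values are missing completely at random. The link between coverage and the derivative of the pinball loss comes from \citet{jung2023}, and the construction \eqref{eq:set} from \citet{gibbs2025}. The closest work is \citet{fan2026}, to whom the procedure and the bound \eqref{eq:original} are due. We keep their projection $r_K$ and their three-term decomposition of the coverage error, with $\bs$ in place of their calibration-only fit. They also prove two exact guarantees that average over $\cC$. Those rest on exchangeability and are not revisited here.

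\paragraph{Coverage conditional on the sample.}
Such guarantees hold for split CP \citep{vovk2012}. For full CP they can fail \citep{bian2023}, and stability conditions restore them \citep{liang2023}. \citet{duchi2025} uses VC theory to treat unpenalized quantile regression without the candidate point, with error of order $\sqrt{p\log n/n}$ for $p$ features. Nearest to our strategy, \citet{pournaderi2024} concentrate a stable estimator around its mean and then apply a density bound. Their bounds depend on $p$ and do not condition on groups. We center at $\bs$ because its first-order condition supplies the weighted coverage identity.

\paragraph{Concentration of regularized estimators.}
Bounding the distance to a regularized population minimizer by an average of subgradients, and then applying a Hilbert-space tail bound, is a standard route to consistency of kernel methods \citep{steinwart2008,christmann2008}. Step~2 below is this argument with one arbitrary extra point. Lemma~\ref{lem:hoeffding} is a special case of \citet[Theorem~3.5]{pinelis1994}; see also \citet{kallenberg1991}. The proof we include combines the hyperbolic cosine used by Pinelis with the chord bound of \citet{hoeffding1963}.

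\section{Proofs}\label{app:proofs}

\subsection{Hoeffding's inequality for vectors}

\begin{lemma}\label{lem:hoeffding}
Let $W$ be a sum of independent centered Euclidean random vectors $\xi_1,\dots,\xi_n$, each of norm at most $b>0$. Then $\|W\|\le b\sqrt{2n\log(2/\delta)}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $\theta>0$. The function $t\mapsto\cosh(\theta\sqrt t)$ is increasing and convex on $[0,\infty)$, since its power series has positive coefficients. For a fixed vector $w$ of norm $a$, we have $\|w+\xi_i\|^2\le a^2+b^2+2\langle w,\xi_i\rangle$. The right side lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. Bounding the function by its chord gives
\[
\EE\cosh(\theta\|w+\xi_i\|)\le\tfrac12\cosh(\theta(a-b))+\tfrac12\cosh(\theta(a+b))=\cosh(\theta a)\cosh(\theta b).
\]
By independence and induction, $\EE\cosh(\theta\|W\|)\le\cosh^n(\theta b)\le e^{n\theta^2b^2/2}$. Markov's inequality with $\theta=t/(nb^2)$ yields $\PP(\|W\|\ge t)\le2e^{-t^2/(2nb^2)}$ for all $t>0$.
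\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Lambda=\log(2/\delta)$. For $z=(x,s)$, define
\[
h_\beta(z)=\ind\{s\le g_\beta(x)\}-(1-\alpha),\qquad
\xi(z)=h_{\bs}(z)\psi(x)+2\lambda J^\top J\bs .
\]
Then $h_\beta(z)$ is the right derivative of $\ell_\alpha(\cdot,s)$ at $g_\beta(x)$, and $|h_\beta(z)|\le c_\alpha\le1$.

\medskip\noindent\emph{Step 1: The first-order condition.}
By \eqref{eq:anti}, $S\ne g_{\bs}(X)$ almost surely, and in that case $f(\cdot,Z)$ has gradient $\xi(Z)$ at $\bs$. The loss is $B_\psi$-Lipschitz in $\beta$, so dominated convergence gives $\nabla L(\bs)=\EE\xi(Z)$. This vanishes because $\bs$ is an interior minimizer. Thus
\begin{equation}\label{eq:foc}
\EE[h_{\bs}(Z)\psi(X)]=-2\lambda J^\top J\bs .
\end{equation}
In particular, both summands of $\xi(z)$ have norm at most $c_\alpha B_\psi$, for every $z$. Put $W=\sum_{i=1}^n\xi(Z^i)$. By Lemma~\ref{lem:hoeffding}, with probability at least $1-\delta$,
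\begin{equation}\label{eq:event}
\|W\|\le2c_\alpha B_\psi\sqrt{2n\Lambda}.
\end{equation}
Fix a sample $\cC$ satisfying \eqref{eq:event}. From now on, $\PP$ and $\EE$ refer to the test point only.

\medskip\noindent\emph{Step 2: Every augmented fit is close to $\bs$.}
Convexity of the loss and expansion of the penalty give, for all $v$ and $z$,
\begin{equation}\label{eq:convex}
f(\bs+v,z)-f(\bs,z)\ge\langle\xi(z),v\rangle+\lambda\lambda_J\|v\|^2 .
\end{equation}
Take any candidate $z=(x,s)$, set $v=\widehat\beta_z-\bs$, and average \eqref{eq:convex} over $Z^1,\dots,Z^n,z$:
\[
0\ge\widehat L_z(\widehat\beta_z)-\widehat L_z(\bs)\ge-\frac{\|W+\xi(z)\|}{u}\,\|v\|+\lambda\lambda_J\|v\|^2 .
\]
Hence $\|v\|\le\|W+\xi(z)\|/(\lambda\lambda_Ju)$. Since $2\Lambda>1$, \eqref{eq:event} gives
\[
\|W+\xi(z)\|\le2B_\psi\sqrt{2\Lambda}\,(\sqrt n+1)\le4B_\psi\sqrt{\Lambda u}.
\]
Therefore, for every candidate $z=(x,s)$,
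\begin{equation}\label{eq:close}
|g_{\widehat\beta_z}(x)-g_{\bs}(x)|\le\tau:=\frac{4B_\psi^2}{\lambda\lambda_J}\sqrt{\frac\Lambda u}.
\end{equation}

\medskip\noindent\emph{Step 3: Coverage.}
Let $H=h_{\widehat\beta_Z}(Z)$ and $H^\star=h_{\bs}(Z)$. By \eqref{eq:set}, $H=\ind\{Y\in\Ch(X)\}-(1-\alpha)$, so
\begin{equation}\label{eq:split}
\begin{split}
\PP\bigl(Y\in\Ch(X)\mid M=m\bigr)-(1-\alpha)&=\EE[r_mH]\\
&=\EE[r_K(H-H^\star)]+\EE[r_KH^\star]+\EE[(r_m-r_K)H].
\end{split}
\end{equation}
Write $r_K=g_\eta$ with $\|\eta\|\le K$, so that $|r_K|\le KB_\psi$. By \eqref{eq:close}, $|H-H^\star|\le\ind\{|S-g_{\bs}(X)|\le\tau\}$. Using \eqref{eq:anti}, \eqref{eq:foc} and Cauchy--Schwarz in turn,
\begin{align*}
|\EE[r_K(H-H^\star)]|&\le KB_\psi\bar C_0\tau=C_1^2\lambda^{-1}\sqrt{\Lambda/u},\\
|\EE[r_KH^\star]|&=2\lambda|\langle\eta,J^\top J\bs\rangle|\le C_2^2\lambda,\\
|\EE[(r_m-r_K)H]|&\le c_\alpha\Delta_{K,m}.
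\end{align*}
The event \eqref{eq:event} does not depend on $m$, so this proves \eqref{eq:main} for all masks.

Finally, let $\alpha\le1/2$, so that $c_\alpha=1-\alpha$. The first two terms of \eqref{eq:main} are $a^2$ and $b^2$, where $a=C_1\lambda^{-1/2}(\Lambda/u)^{1/4}$ and $b=C_2\sqrt\lambda$. If $a,b\le1$, then $a^2+b^2\le(1+\sqrt\lambda)a+b$, which gives \eqref{eq:original}. Otherwise the right side of \eqref{eq:original} is negative, and the inequality holds trivially. \qed

\section{The original explicit constants}

Theorem~D.11 of \citet{fan2026} is a version of \eqref{eq:original} with explicit error terms. For completeness, we check that it too holds on the event \eqref{eq:event}. This section is not used in the proof of Theorem~\ref{thm:main}. With $\kappa=K-\|\bs\|$, their constants are
\begin{align*}
b_n&=\frac{2c_\alpha^2B_\psi^2}{\lambda\lambda_Jn},
&\varepsilon&=b_n+(4nb_n+2B_\ell)\sqrt{\frac{\Lambda}{2n}},\\
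R_\lambda&=2K\sqrt{\lambda\lmax B_\ell},
&D_n&=\frac{4K^2}{\kappa}\sqrt{2(C_0B_\psi^2+2\lambda\lmax)\varepsilon}+\frac{4K}{\kappa}\varepsilon,\\
T_n&=KB_\psi\min\{1,\bar C_0\tau_n\},
&\tau_n&=\min\Bigl\{B_\psi\sqrt{\frac{2B_\ell}{\lambda\lambda_Ju}},\ \frac{c_\alpha B_\psi^2}{\lambda\lambda_Ju}\Bigr\}.
\end{align*}

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, assume also, as \citet{fan2026} do, that the pinball loss is at most $B_\ell$ on $\mathcal G_K$ and that the anti-concentration bound holds at every $\beta\in B_K$. Then, on the event \eqref{eq:event},
\[
\PP\bigl(Y\in\Ch(X)\mid M=m,\cC\bigr)\ge1-\alpha-D_n-R_\lambda-T_n-c_\alpha\Delta_{K,m}.
\]
\end{proposition}

\begin{proof}
We return to \eqref{eq:split}. Since $\lambda\|J\bs\|^2\le L(\bs)\le L(0)\le B_\ell$, its second term is at most $2\lambda\|J\eta\|\|J\bs\|\le R_\lambda$ in absolute value. It remains to show that $KB_\psi\PP(H\ne H^\star)\le D_n+T_n$. Let $\widetilde\beta$ minimize $F=n^{-1}\sum_if(\cdot,Z^i)$ over $B_K$, and put $\widetilde H=h_{\widetilde\beta}(Z)$.

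Averaging \eqref{eq:convex} over $\cC$ as in Step~2, and using \eqref{eq:event} and $2c_\alpha\ge1$, gives
\[
B_\psi\|\widetilde\beta-\bs\|\le\frac{B_\psi\|W\|}{\lambda\lambda_Jn}\le4nb_n\sqrt{\frac{\Lambda}{2n}}\le\varepsilon .
\]
Cut the segment from $\bs$ to $\widetilde\beta$ into $N\ge\varepsilon/t_0$ equal pieces. The values of $h_\beta(Z)$ at the two ends of a piece differ with probability at most $C_0\varepsilon/N$. Thus $\PP(\widetilde H\ne H^\star)\le\min\{1,C_0\varepsilon\}\le\sqrt{C_0\varepsilon}$, and $KB_\psi\sqrt{C_0\varepsilon}\le D_n$ because $\kappa\le K$.

For $T_n$ we repeat the add-one estimate of \citet{fan2026}, which follows the method of \citet{bousquet2002}. The penalty cancels in $A=\widehat L_Z-F$, so on $B_K$ this function is bounded in absolute value by $B_\ell/u$ and is $(2c_\alpha B_\psi/u)$-Lipschitz. With $v=\widehat\beta_Z-\widetilde\beta$, strong convexity of $F$ and $\widehat L_Z$ at their minimizers gives
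\[
2\lambda\lambda_J\|v\|^2\le A(\widetilde\beta)-A(\widehat\beta_Z)\le\frac2u\min\{B_\ell,\ c_\alpha B_\psi\|v\|\}.
\]
Hence $B_\psi\|v\|\le\tau_n$, and anti-concentration at $\widetilde\beta$ yields $KB_\psi\PP(H\ne\widetilde H)\le T_n$.
\end{proof}

\end{document}
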